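# Continuity of Posterior Revision for Total Variation Continuous Experiments: A Proof by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the parameter, action and outcome spaces of a Bayesian decision problem be separable metric spaces. Let the law of the outcome be continuous in total variation as a function of the parameter and the action. Feldman (1991) proved that the distribution of the posterior is then weakly continuous in the prior and the action. We give a short, self-contained proof under the same hypotheses. When the priors are realized by almost surely convergent random parameters, the likelihoods converge in $L^1$, and the theorem follows from Bayes' formula by dominated convergence.

## 1. INTRODUCTION

A decision-maker who learns about an unknown parameter can treat her belief as a state variable and solve an ordinary dynamic program; see Rieder (1975) and Easley and Kiefer (1988). The usual existence theorems for optimal policies then require the law of tomorrow's belief to be weakly continuous in today's belief and action. Feldman (1991, Theorem 3.2) showed that, on separable metric spaces, this holds whenever the law of the outcome is continuous in total variation. No continuous density is needed. His proof goes through six lemmas, a proposition and a corollary.

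The result also arises in the theory of partially observed Markov decision processes. Feinberg, Kasyanov and Zgurovsky (2016, Theorem 3.7) proved it for Borel subsets of Polish spaces, allowing the hidden state to move by a weakly continuous kernel. Kara, Saldi and Yüksel (2019, Theorem 1) then gave the simplest proof known to us. They metrize beliefs by a series built from countably many test functions and reduce to Lipschitz functions of the belief. They prove that the predictive law is continuous in total variation. For each test function they split the outcome space by the sign of a difference of posterior means. Both of the last two steps rest on a lemma, proved separately, on uniform convergence of integrals over families of functions.

The proof given here needs none of these steps. We place the priors on one probability space, so that the parameters converge almost surely. Total variation continuity then gives a single inequality, (3) below, which says that the likelihoods converge in $L^1$. Along a subsequence they converge almost everywhere under an integrable bound. Dominated convergence, first in the parameter and then in the outcome, finishes the proof. Apart from Bayes' formula, the only lemma is a weak form of Skorokhod's representation theorem, which says nothing about outcomes or conditioning. We prove it too.

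The ingredients are not new. The representation theorem is due to Skorokhod (1956) and, without completeness, to Dudley (1968). Passing to the limit in Bayes' formula under a reference measure, often together with such a representation, is a method from nonlinear filtering. Goggin (1994) obtains convergence in distribution of conditional expectations from joint convergence of the variables and their likelihood ratios; see also Crimaldi and Pratelli (2005). Bhatt, Kallianpur and Karandikar (1999) use Bayes' formula to show that the continuous-time filter is continuous in the law of the signal. Almost everywhere convergence of posteriors along a subsequence, which our proof yields on the way, is Assumption (H) of Feinberg, Kasyanov and Zgurovsky (2016). Our contribution is to observe that the filtering method, applied under Feldman's hypotheses, gives his whole theorem in a few lines. We have not seen it proved this way.

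Section 2 fixes notation. Section 3 gives Bayes' formula, states the theorem, and shows why setwise continuity is not enough. The theorem is proved in Section 4, and two applications follow in Section 5. The Appendix proves the representation lemma.

## 2. DEFINITIONS AND NOTATION

For a separable metric space $S$, let $\mathcal B(S)$ be the Borel $\sigma$-field, $C_b(S)$ the bounded continuous real functions, and $\mathcal P(S)$ the Borel probability measures. The indicator of a set $A$ is $I_A$. Weak convergence is written $\Rightarrow$. The total variation distance is $\tau(\eta,\gamma)=\sup_B|\eta(B)-\gamma(B)|$.

We give $\mathcal P(S)$ the weak topology, in which it is separable and metrizable (Parthasarathy, 1967, Section II.6). Continuity on it may therefore be tested with sequences, and a map $y\mapsto\Gamma(y)\in\mathcal P(S)$ is Borel if each $y\mapsto\Gamma(y)(A)$ is measurable. By separability, a continuous function of two random elements of $S$ is a random variable. No space is assumed complete.

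## 3. STATEMENT OF THEOREM AND ROLE OF TOTAL VARIATION

### 3.1. *Statement of Theorem*

If the parameter is $\theta\in\Theta$ and the action is $x\in X$, the outcome $y\in Y$ has law $\Psi(\theta,x)$. The hypotheses are those of Feldman (1991).

**ASSUMPTION 1.** $\Theta$, $X$ and $Y$ are separable metric spaces.

**ASSUMPTION 2.** $\Psi:\Theta\times X\to(\mathcal P(Y),\tau)$ is continuous.

A prior $\mu$ and an action $x$ determine the predictive law $\nu=\int\Psi(\theta,x)\,\mu(d\theta)$. A *posterior* for $(\mu,x)$ is a Borel map $\Gamma:Y\to\mathcal P(\Theta)$ such that

$$\int_B\Gamma(y)(A)\,\nu(dy)=\int_A\Psi(\theta,x)(B)\,\mu(d\theta),\qquad A\in\mathcal B(\Theta),\ B\in\mathcal B(Y).$$

Two posteriors agree $\nu$-a.e., because $\mathcal B(\Theta)$ is generated by a countable algebra. So the law of $\Gamma$ under $\nu$ depends only on $(\mu,x)$. We call it $\varphi(\mu,x)\in\mathcal P(\mathcal P(\Theta))$.

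Fix a dense sequence $(s_i)_{i\ge1}$ in $\Theta\times X$ and put $\lambda=\sum_i2^{-i}\Psi(s_i)$. If $\lambda(B)=0$, the continuous function $\Psi(\cdot)(B)$ vanishes on a dense set, and hence everywhere. Thus $\Psi(\theta,x)\ll\lambda$ for all $(\theta,x)$.

**LEMMA 3.1** (Bayes' formula). *Suppose Assumptions 1 and 2 hold. Let $x\in X$, and let $T$ be a random element of $\Theta$ with law $\mu$, defined on $(\Omega,\mathcal F,\mathbb P)$. The probability measure*

$$Q(d\omega,dy)=\mathbb P(d\omega)\,\Psi(T(\omega),x)(dy)$$

*has a density $L(\omega,y)\ge0$ with respect to $\mathbb P\otimes\lambda$. The function $q(y)=\mathbb E\,L(\cdot,y)$ is a $\lambda$-density of the predictive law, and*

$$\Gamma(y)(A)=\frac{\mathbb E\,[I_A(T)\,L(\cdot,y)]}{q(y)}\tag{1}$$

*is a posterior for $(\mu,x)$, where we set $\Gamma(y)=\mu$ if $q(y)$ is $0$ or $\infty$.*

*Proof.* Almost every $\omega$-section of a $\mathbb P\otimes\lambda$-null set is $\lambda$-null, so $Q\ll\mathbb P\otimes\lambda$. The Radon–Nikodym theorem gives $L$. By Tonelli's theorem,

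$$\int_B\mathbb E\,[I_A(T)L(\cdot,y)]\,\lambda(dy)=Q(\{T\in A\}\times B)=\int_A\Psi(\theta,x)(B)\,\mu(d\theta).$$

The case $A=\Theta$ identifies $q$. The general case is then the defining identity of a posterior. ■

In particular posteriors exist, and $\varphi$ is well defined.

**THEOREM 3.2** (Feldman, 1991). *Under Assumptions 1 and 2, the map $\varphi:\mathcal P(\Theta)\times X\to\mathcal P(\mathcal P(\Theta))$ is continuous for the weak topologies.*

*Proof.* See Section 4.

### 3.2. *Why Setwise Continuity Is Not Enough*

The following is a variant of Feldman's first counterexample. Let $\Theta=\{0,1\}$ with the uniform prior $\mu$, let $X=\{0,1,\frac12,\frac13,\dots\}$, and let $Y=[0,1)$. Let $r_n$ be alternately $1$ and $-1$ on the dyadic intervals of length $2^{-n}$. Take $\Psi(\theta,0)$ to be Lebesgue measure, and give $\Psi(\theta,1/n)$ the density $1+(-1)^\theta r_n$.

Since $\int_Br_n\to0$ for every Borel set $B$, the map $\Psi$ is setwise continuous. But the action $1/n$ reveals $\theta$ and the action $0$ reveals nothing, so $\varphi(\mu,\cdot)$ is discontinuous at $0$. The step of the proof that fails here is the convergence in (3).

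## 4. PROOF OF THEOREM

### 4.1. *A Representation Lemma*

**LEMMA 4.1.** *Suppose $\mu_n\Rightarrow\mu_0$ on a separable metric space. After passing to a subsequence, there are random elements $T_0,T_1,T_2,\dots$ on one probability space such that $T_n$ has law $\mu_n$ and $T_n\to T_0$ almost surely.*

*Proof.* This is a weak form of the Skorokhod–Dudley theorem (Dudley, 1989, Section 11.7). The Appendix gives a direct proof. ■

### 4.2. *Proof of Theorem 3.2*

Let $\mu_n\Rightarrow\mu_0$, $x_n\to x_0$ and $g\in C_b(\mathcal P(\Theta))$. We must show that

$$\int g\,d\varphi(\mu_n,x_n)\to\int g\,d\varphi(\mu_0,x_0).\tag{2}$$

It is enough to prove (2) along some subsequence, since the same argument then applies within every subsequence.

Take $T_n$ as in Lemma 4.1. Let $Q_n,L_n,q_n,\Gamma_n$ be given by Lemma 3.1 for $(T_n,x_n)$. By Assumption 2 and bounded convergence,

$$\|L_n-L_0\|_{L^1(\mathbb P\otimes\lambda)}=2\,\tau(Q_n,Q_0)\le2\,\mathbb E\,\tau\big(\Psi(T_n,x_n),\Psi(T_0,x_0)\big)\to0.\tag{3}$$

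Pass to a further subsequence along which these norms are summable. Then

$$M=L_0+\sum_n|L_n-L_0|$$

is $\mathbb P\otimes\lambda$-integrable and dominates every $L_n$, and $L_n\to L_0$ wherever $M<\infty$. The function $m(y)=\mathbb E\,M(\cdot,y)$ is $\lambda$-integrable, and so it is finite $\lambda$-a.e.

Fix $y$ with $m(y)<\infty$. Almost surely $T_n\to T_0$ and $L_n(\cdot,y)\to L_0(\cdot,y)$. Dominated convergence on $\Omega$ gives

$$\mathbb E\,[h(T_n)L_n(\cdot,y)]\to\mathbb E\,[h(T_0)L_0(\cdot,y)]\qquad\text{for every }h\in C_b(\Theta).$$

With $h=1$ this says that $q_n(y)\to q_0(y)$. If $q_0(y)>0$, we may divide, and (1) gives $\Gamma_n(y)\Rightarrow\Gamma_0(y)$. Since $g$ is bounded and continuous, it follows, whether or not $q_0(y)=0$, that

$$g(\Gamma_n(y))\,q_n(y)\to g(\Gamma_0(y))\,q_0(y).$$

These functions of $y$ are bounded in absolute value by $\|g\|_\infty\,m(y)$. Dominated convergence on $Y$ gives

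$$\int g(\Gamma_n(y))\,q_n(y)\,\lambda(dy)\to\int g(\Gamma_0(y))\,q_0(y)\,\lambda(dy),$$

which is (2). ■

## 5. REMARKS ON APPLICATIONS

In many dynamic programs the outcome is itself part of the next state, and one needs the joint law of the outcome and the posterior. Section 4.2 applies unchanged with $g(y,\Gamma_n(y))$ in place of $g(\Gamma_n(y))$, for any bounded measurable $g$ that is continuous in its second argument. So under Assumptions 1 and 2 this joint law is also weakly continuous in $(\mu,x)$.

Suppose next that, before it is observed, the parameter moves according to a weakly continuous kernel $R:\Theta\times X\to\mathcal P(\Theta)$. The next belief then has law $\varphi(\mu R_x,x)$, where $\mu R_x=\int R(\theta,x)\,\mu(d\theta)$. If $(\mu_n,x_n)\to(\mu_0,x_0)$ and $h\in C_b(\Theta)$, then along a subsequence given by Lemma 4.1,

$$\mathbb E\int h\,dR(T_n,x_n)\to\mathbb E\int h\,dR(T_0,x_0)$$

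by bounded convergence. Hence $(\mu,x)\mapsto\mu R_x$ is continuous. Under Assumptions 1 and 2, Theorem 3.2 now shows that the belief kernel is weakly continuous. This is the continuity theorem of Feinberg, Kasyanov and Zgurovsky (2016), so the proof above loses nothing by keeping the parameter fixed.

## APPENDIX

*Proof of LEMMA 4.1.* We use the familiar maximal coupling of two discrete laws, smoothed by a partition of unity.

Let $d$ be the metric, let $(t_i)_{i\ge1}$ be dense, and fix $\varepsilon>0$. Put

$$w_i=2^{-i}\max\{0,\varepsilon-d(\cdot,t_i)\},\qquad u_i=w_i\Big/\sum_jw_j.$$

The $u_i$ are continuous, nonnegative and sum to $1$. Also $u_i(\theta)u_i(\theta')=0$ whenever $d(\theta,\theta')\ge2\varepsilon$. For a given $n$ set

$$a_i=\int u_i\,d\mu_0,\qquad b_i=\int u_i\,d\mu_n,\qquad c_i=\max\{a_i,b_i\}+2^{-i}\varepsilon,\qquad\rho=1-\sum_i\frac{a_ib_i}{c_i}.$$

Since $b_i<c_i$ and $\sum_ia_i=1$, we have $\rho>0$. As $n\to\infty$, each $b_i\to a_i$, so by dominated convergence

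$$\rho\to1-\sum_i\frac{a_i^2}{a_i+2^{-i}\varepsilon}\le1-\sum_i(a_i-2^{-i}\varepsilon)=\varepsilon.$$

Thus $\rho<2\varepsilon$ for all large $n$.

The functions $r=1-\sum_iu_ib_i/c_i$ and $r'=1-\sum_iu_ia_i/c_i$ are nonnegative, and $\int r\,d\mu_0=\int r'\,d\mu_n=\rho$. Therefore

$$K(\theta,\theta')=\sum_i\frac{u_i(\theta)u_i(\theta')}{c_i}+\frac{r(\theta)\,r'(\theta')}{\rho}$$

satisfies $\int K(\theta,\cdot)\,d\mu_n=1$ and $\int K(\cdot,\theta')\,d\mu_0=1$ for all $\theta,\theta'$. Draw $T_0$ from $\mu_0$, and then draw $T_n$ from $K(T_0,\theta')\,\mu_n(d\theta')$. Then $T_n$ has law $\mu_n$. The first term of $K$ vanishes where $d\ge2\varepsilon$, so for large $n$

$$\mathbb P\{d(T_n,T_0)\ge2\varepsilon\}\le\rho<2\varepsilon.$$

Carry this out for $\varepsilon=2^{-j}$, $j=1,2,\dots$, with sufficiently large indices $n_1<n_2<\cdots$. Use the same $T_0$ throughout, and draw the $T_{n_j}$ conditionally independently given $T_0$; the Ionescu Tulcea theorem supplies the probability space. By the Borel–Cantelli lemma, $T_{n_j}\to T_0$ almost surely. ■
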